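\documentclass[a4paper,onecolumn,technote,11pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Nonlinear Controllability Analysis and Sharp Lift Bounds for a Class of Multirotors Subject to Rotor Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies controllability after rotor failures for the twelve-state rigid-body model of a multirotor with bounded, one-sided lifts. The model has no drag. Each rotor produces a reaction torque, and its axis is parallel to, but distinct from, the principal axis of strictly largest inertia. Du, Quan and Cai proved that the linearized standard hexacopter is uncontrollable after one failure, and that six of its states remain controllable if each rotor can lift more than $5/18$ of the weight. We prove that in the nonlinear model, with inertias $J_x\le J_y<J_z$, a maximum lift above $1/4$ of the weight makes all twelve states controllable, both globally and locally in small time at hover. The constant $1/4$ is sharp for the local property and, when $J_x=J_y$, for the global one. This follows from two results for arbitrary layouts and failure patterns. The first is a necessary and sufficient test for small-time local controllability, valid unless the weight equals the largest torque-free thrust. The second states that a multirotor with $J_x=J_y$ is globally controllable if and only if some thrust with zero yaw torque exceeds its weight.
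\end{abstract}

\section*{Nomenclature}

\begin{tabular}{@{}lcl}
$\xi,v$ & = & position and velocity in the inertial frame\\
$R,\Pi$ & = & attitude matrix and body angular momentum\\
$m_a,g$ & = & mass and gravitational acceleration\\
$J$ & = & inertia matrix $\mathrm{diag}(J_x,J_y,J_z)$\\
$T$ & = & total thrust\\
$\tau=(L,M,N)$ & = & roll, pitch and yaw torques\\
$f_i,K_i$ & = & lift and maximum lift of rotor $i$\\
$b_i$ & = & torque of rotor $i$ per unit lift\\
$T_0$ & = & largest thrust with $\tau=0$\\
$T_1$ & = & largest thrust with $N=0$\\
$e_1,e_2,e_3$ & = & standard basis of $\R^3$, with $e_3$ pointing down
\end{tabular}

\section{Introduction}

A multirotor that flies over people or property should survive the loss of a rotor. Before a fault tolerant controller is designed, one therefore needs to know which states of the damaged vehicle can still be steered, and how strong the remaining rotors must be.

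Du, Quan and Cai \cite{DQC} examined these questions for the standard PNPNPN hexacopter, whose neighbouring rotors spin in opposite directions. They applied Brammer's theorem \cite{Brammer} to the model linearized at hover and found it uncontrollable after any single failure. They then removed the yaw states. Under pseudo-inverse allocation, the remaining six states are controllable exactly when the maximum rotor lift satisfies $K>\frac{5}{18}m_ag$. Du \emph{et al.} \cite{ACAI} later settled the linear problem for arbitrary layouts: the hover thrust/torque must be interior to the attainable set. Related obstructions to robust static hover \cite{Michieletto} have led to designs with tilted rotors \cite{Giribet} or displaced arms \cite{Baskaya,Bronz}.

Less is known about the nonlinear model. A rigid body can have controllable attitude with fewer than three reversible torques. Crouch \cite{Crouch} treated the global problem, and Kera\"{\i} \cite{Kerai} the small-time problem. Saied \emph{et al.} \cite{Saied} analyzed small-time local controllability of the attitude dynamics of several multirotors with one-sided inputs. These three works concern attitude, whereas the lift bound comes from its coupling with translation under gravity. Mueller and D'Andrea \cite{Mueller} constructed spinning hover solutions for damaged multirotors, and Aoki \emph{et al.} \cite{Aoki} controlled a hexacopter with two failed rotors in simulation. To our knowledge, this literature gives no exact lift bound for controllability of the full nonlinear state.

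This paper treats drag-free multirotors with parallel rotors, under Assumption 1 below. Its contributions are: (i) a necessary and sufficient test for small-time local controllability of all twelve states, for every layout and all but one value of the weight; (ii) a sufficient condition for global controllability, which is also necessary when $J_x=J_y$; and (iii) for the hexacopter of \cite{DQC}, the replacement of $\frac{5}{18}$ by $\frac14$ without giving up any state, together with the exact bounds for every failure pattern when $J_x=J_y$.

\section{Problem Formulation}

\subsection{Multirotor Model}

Consider the Newton--Euler equations
\begin{equation}
\dot\xi=v,\qquad \dot v=ge_3-\frac{T}{m_a}Re_3,\qquad \dot R=R[J^{-1}\Pi]_\times,\qquad \dot\Pi=Q(\Pi)+\tau \label{model}
\end{equation}
on $\R^3\times\R^3\times SO(3)\times\R^3$, where $[w]_\times a=w\times a$ and $Q(\Pi)=\Pi\times J^{-1}\Pi$. The thrust and torque are
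\[
T=\sum_i f_i,\qquad \tau=\sum_i f_ib_i,\qquad b_i=(-y_i,x_i,k_i).
\]
Here $(x_i,y_i)$ locates rotor $i$ in the body frame, and $k_i$ is its signed ratio of reaction torque to lift. The index $i$ runs over the working rotors only. The altitude and attitude part of the linearization of (\ref{model}) at the hover state $(0,0,I,0)$ is the model of \cite{DQC,ACAI}. The following is assumed throughout.

\textbf{Assumption 1.} $0<J_x\le J_y<J_z$, and every rotor has $k_i\ne0$ and $(x_i,y_i)\neq(0,0)$.

For a general layout, $J_x\le J_y$ is only a choice of axes.

\subsection{Control Constraint}

Admissible controls are measurable functions with values in $\mathcal F=\prod_i[0,K_i]$, where $K_i>0$. Wear is modelled by lowering $K_i$. Let $\Omega\subset\R^4$ be the polytope of attainable pairs $(T,\tau)$, and let $G=(m_ag,0,0,0)$. Define
\begin{equation}
T_0=\max\{T: f\in\mathcal F,\ \tau=0\},\qquad T_1=\max\{T: f\in\mathcal F,\ N=0\},
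\end{equation}
so that $T_0\le T_1$. The cone of available torque directions and its reversible part are
\[
\mathcal C=\Big\{\sum_i\lambda_ib_i:\lambda_i\ge0\Big\},\qquad \mathcal L=\mathcal C\cap(-\mathcal C).
\]

\textbf{Lemma 1.} If $T_0>m_ag$, then $\Omega-G$ coincides with $\R\times\mathcal C$ near the origin, and $\mathcal L$ contains some $b_i$.

\emph{Proof:} Clearly $\Omega-G\subset\R\times\mathcal C$. Let $f^0$ attain $T_0$. By Carath\'eodory's theorem, each $\tau\in\mathcal C$ equals $\sum\lambda_ib_i$ with $\lambda_i\ge0$ and $|\lambda|=O(|\tau|)$. The vector $f=\lambda+T_0^{-1}(T-\sum\lambda_i)f^0$ produces $(T,\tau)$, and it lies in $\mathcal F$ when $(T,\tau)$ is close to $G$. Finally, $\sum f_i^0b_i=0$ gives $b_i\in\mathcal L$ whenever $f_i^0>0$. $\square$

\subsection{Objective}

The system (\ref{model}) is \emph{controllable} if any state can be steered exactly to any other in finite time. It is \emph{small-time locally controllable} (STLC) if, for every $t>0$, the states reachable from hover in time at most $t$ form a neighbourhood of hover. We seek conditions for both properties in terms of the layout and the maximum lifts.

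\textbf{Remark 1.} The criterion of \cite{ACAI} for the linear model is $G\in\operatorname{int}\Omega$. By Lemma 1 it is equivalent to $T_0>m_ag$ together with $\dim\mathcal L=3$. Section III relaxes the second requirement, and Section IV relaxes both.

\section{Local Controllability of the Multirotor Subject to Rotor Failures}

\subsection{Preliminaries}

Put $\alpha=(J_x^{-1}-J_y^{-1})^{1/2}\ge0$ and $\gamma=(J_y^{-1}-J_z^{-1})^{1/2}>0$. Then
\begin{equation}
Q(\Pi)=\big(-\gamma^2\Pi_y\Pi_z,\ (\alpha^2+\gamma^2)\Pi_z\Pi_x,\ -\alpha^2\Pi_x\Pi_y\big). \label{Q}
\end{equation}
Define $\sigma_\pm(\Pi)=\gamma\Pi_z\pm\alpha\Pi_x$ and $\mathcal P_\pm=\ker\sigma_\pm$. From (\ref{Q}),
\begin{equation}
\sigma_\pm(Q(\Pi))=\mp\alpha\gamma\,\Pi_y\,\sigma_\pm(\Pi). \label{sigma}
\end{equation}
Thus $\mathcal P_\pm$ are the classical invariant planes of the free rigid body. They coincide if $J_x=J_y$. The next lemma is the standard fact behind the two-torque results of \cite{Crouch,Kerai}.

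\textbf{Lemma 2.} Let $\mathcal P=\nu^\perp$ be a plane. The quadratic form $\nu\cdot Q$ restricted to $\mathcal P$ has zero trace. If $\mathcal P\notin\{\mathcal P_+,\mathcal P_-\}$, it takes both signs on $\mathcal P$.

\emph{Proof:} Take $|\nu|=1$ and an orthonormal basis $p_1,p_2$ of $\mathcal P$ with $p_1\times p_2=\nu$. With $S_{ij}=p_i^TJ^{-1}p_j$,
\[
\nu\cdot Q(c_1p_1+c_2p_2)=S_{12}(c_1^2-c_2^2)+(S_{22}-S_{11})c_1c_2 .
\]
This form is traceless, so it takes both signs unless $S$ is a scalar matrix. In that case eigenvalue interlacing gives $S=J_y^{-1}I$. Then $\Pi^T(J^{-1}-J_y^{-1}I)\Pi=-\sigma_+(\Pi)\sigma_-(\Pi)$ vanishes on $\mathcal P$, so $\mathcal P$ is $\mathcal P_+$ or $\mathcal P_-$. $\square$

\subsection{Local Controllability Analysis}

Two conditions on the working rotors will be used:
\begin{enumerate}
\item[(c1)] Each of $\sigma_+$ and $\sigma_-$ takes both a positive and a negative value on the set $\{b_i\}$.
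\item[(c2)] Either $\dim\mathcal L\ge2$, or $\mathcal L$ is a line $\R b$ and $-Q(b)\in\mathcal C$.
\end{enumerate}

\textbf{Theorem 1.} Suppose that Assumption 1 holds and $T_0\ne m_ag$. Then (\ref{model}) is STLC if and only if $T_0>m_ag$ and both (c1) and (c2) hold. If instead $T_0=m_ag$ and $G$ is a vertex of $\Omega$, then (\ref{model}) is not STLC.

\emph{Proof:} In each negative case, Appendix A finds a nonzero linear function of $(v,\Pi)$ that cannot become negative in small time. Sufficiency is proved in Appendix B, where the directions missed by the linearization are reached by variations of second and third order. $\square$

\section{Global Controllability and the Lower Bound of the Lift}

When time is unrestricted, the roll and pitch torques need not be balanced, because they can be averaged out by spinning. We first reduce controllability to the existence of one periodic motion.

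\textbf{Proposition 1.} Suppose that Assumption 1 and (c1) hold, and that the $k_i$ take both signs. If the $(R,\Pi)$ equations have a closed admissible trajectory, of duration $t_1>0$, with
\begin{equation}
\frac1{t_1}\Big|\int_0^{t_1}TRe_3\,dt\Big|>m_ag, \label{loop}
\end{equation}
then (\ref{model}) is controllable.

\emph{Proof:} See Appendix C. $\square$

\textbf{Theorem 2.} Suppose that Assumption 1 holds.
\begin{enumerate}
\item[(i)] If $T_1>m_ag$, then (\ref{model}) is controllable if and only if (c1) holds.
\item[(ii)] If $J_x=J_y$, then (\ref{model}) is controllable if and only if $T_1>m_ag$.
\end{enumerate}

\emph{Proof:} (i) If (c1) fails, then by (\ref{sigma}) a closed half-space bounded by $\mathcal P_+$ or $\mathcal P_-$ is invariant for $\Pi$ under all controls.

Conversely, assume (c1). Since $T_1>0$, the $k_i$ take both signs. We obtain (\ref{loop}) from a steady rotation, that is, a relaxed hover of the kind introduced in \cite{Mueller}. Move a maximizer for $T_1$ slightly towards a point of $\mathcal F$ with $N>0$, and slightly towards one with $N<0$. This gives $f^\pm\in\mathcal F$ with $\pm N(f^\pm)>0$ and $T(f^\pm)>m_ag$. For $\Pi_z=h>0$, the equation $Q(\Pi)+\tau=0$ reads
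\begin{equation}
\Pi_x=-\frac{M}{(\alpha^2+\gamma^2)h},\qquad \Pi_y=\frac{L}{\gamma^2h},\qquad N+\frac{\alpha^2LM}{\gamma^2(\alpha^2+\gamma^2)h^2}=0. \label{steady}
\end{equation}
For large $h$, the last equation has a solution $f$ on the segment $[f^-,f^+]$ by the intermediate value theorem. Under this constant control, $\omega=J^{-1}\Pi$ is constant and $R(t)=\exp(t[\omega]_\times)$ is periodic. Over one period the left side of (\ref{loop}) equals $T\omega_z/|\omega|$. Here $T\ge\min\{T(f^+),T(f^-)\}>m_ag$, and $\omega_z/|\omega|\to1$ as $h\to\infty$. Hence Proposition 1 applies.

(ii) Now $\alpha=0$, so (c1) says that the $k_i$ take both signs. This follows from $T_1>0$, and sufficiency follows from (i). For necessity, steer hover to $(0,-e_3,I,0)$ in some time $t_1$. Since $\dot\Pi_z=N$, the time average of $f$ is a point of $\mathcal F$ with $N=0$. The average of $T$ is therefore at most $T_1$, and
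\[
-1=e_3\cdot v(t_1)\ge t_1(g-T_1/m_a).
\]
Thus $T_1>m_ag$. $\square$

\textbf{Corollary 1.} Let Assumption 1 hold with $J_x=J_y$. Let all rotors have the same $|k_i|$ and the same maximum lift $K$, with $n_P$ of them spinning one way and $n_N$ the other. Wherever the rotors are placed, (\ref{model}) is controllable after every failure of $l$ rotors if and only if
\[
2\big(\min\{n_P,n_N\}-l\big)K>m_ag .
\]

\emph{Proof:} $T_1$ equals $2K$ times the smaller of the two numbers of working rotors. Apply Theorem 2(ii) to the worst failure. $\square$

In particular, among such designs with an even number $n>2l$ of rotors, the best bound is $K>m_ag/(n-2l)$. Every design with $n_P=n_N$ attains it.

\section{Application to the PNPNPN Hexacopter}

The hexacopter of \cite{DQC} has $K_i=K$ and
\[
b_1=(0,d,-k_\mu),\quad b_2=\Big(-\tfrac{\sqrt3}{2}d,\tfrac d2,k_\mu\Big),\quad b_3=\Big(-\tfrac{\sqrt3}{2}d,-\tfrac d2,-k_\mu\Big),\quad b_{i+3}=-b_i,
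\]
where $d,k_\mu>0$.

\textbf{Theorem 3.} Consider this hexacopter with $J_x\le J_y<J_z$.
\begin{enumerate}
\item[(i)] After the failure of any one rotor, (\ref{model}) is STLC if and only if
\begin{equation}
K>\tfrac14m_ag. \label{quarter}
\end{equation}
Condition (\ref{quarter}) also implies that (\ref{model}) is controllable.
\item[(ii)] If $J_x=J_y$, the conditions in Table \ref{tab} are necessary and sufficient.
\end{enumerate}

\begin{table}[h]
\caption{Exact lift bounds for the PNPNPN hexacopter with $J_x=J_y<J_z$}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}\hline
Failed rotors & STLC & Controllable\\\hline
None & $K>m_ag/6$ & $K>m_ag/6$\\\hline
One rotor, or two opposite rotors & $K>m_ag/4$ & $K>m_ag/4$\\\hline
$\{1,2\}$, $\{3,4\}$ or $\{5,6\}$ & $K>m_ag/2$ & $K>m_ag/4$\\\hline
$\{2,3\}$, $\{4,5\}$ or $\{6,1\}$ & never & $K>m_ag/4$\\\hline
Any other set that leaves both spin directions & never & $K>m_ag/2$\\\hline
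Any set containing $\{1,3,5\}$ or $\{2,4,6\}$ & never & never\\\hline
\end{tabular}
\end{table}

\emph{Proof:} Call a working rotor \emph{paired} if the opposite rotor also works, and \emph{single} otherwise. Let $j$ be the number of working pairs. Since $b_1,b_2,b_3$ form a basis, $\tau=0$ holds exactly when the single rotors are off and the two lifts in each pair are equal. Hence $T_0=2jK$. Also, $\mathcal L$ is the $j$-dimensional span of the paired $b_i$.

The sum of the single lifts is a linear function $\ell(\tau)$, and
\[
2jK-T+2\ell(\tau)=\sum_{\rm paired}(K-f_i)+\sum_{\rm single}f_i .
\]
The right side is nonnegative and vanishes at only one point of $\mathcal F$. So $(T_0,0,0,0)$ is a vertex of $\Omega$. By Theorem 1, STLC is therefore equivalent to $2jK>m_ag$, (c1) and (c2).

If $j\ge2$, then (c2) holds. If $j=3$, so does (c1). If $j=2$, the identity $3d\,e_2=2b_1+b_2-b_3$ shows that $e_2\notin\mathcal L$, whereas $e_2\in\mathcal P_\pm$. Thus $\sigma_+$ and $\sigma_-$ take both signs on $\mathcal L$, and (c1) holds again. With Theorem 2(i) and $T_1\ge T_0$, this proves (i) and the first two STLC entries.

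Let $j=1$ and $J_x=J_y$. By the $120^\circ$ symmetry we may take the pair to be $\{1,4\}$. Condition (c1) holds, and (\ref{Q}) gives
\[
-Q(b_1)=\frac{\gamma^2k_\mu}{\sqrt3}(b_2+b_3).
\]
Hence (c2) holds exactly when rotors 2 and 3 work, that is, when the failed set is $\{5,6\}$. If $j=0$, then $T_0=0$. This completes the STLC column. The last column is Corollary 1, applied to the working rotors with $l=0$. $\square$

The prototype in \cite{DQC} has $J=\mathrm{diag}(0.0411,0.0478,0.0599)$ kg$\cdot$m$^2$, $m_ag/4\approx3.76$ N and $K=6.125$ N. Its model (\ref{model}) is thus both STLC and controllable after any single failure.

\textbf{Remark 2.} The mechanism is easy to see when $J_x=J_y$ and rotor 2 has failed. Writing $\Pi=s_1b_1+s_3b_3+s_5b_5$, one finds
\[
\dot s_5=f_5+\frac{\gamma^2k_\mu}{\sqrt3}(s_1+s_3+s_5)(s_1-s_3).
\]
The linearization keeps only $\dot s_5=f_5\ge0$, which is the obstruction found in \cite{DQC}. In the nonlinear model, an oscillation of $s_3$ decreases $s_5$. The results of \cite{DQC,ACAI,Michieletto} on the linearization and on robust static hover are not contradicted.

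\textbf{Remark 3.} The constant $\frac14$ is also the exact bound for the six-state linear model of \cite{DQC} if the allocation is unrestricted. This is an easy consequence of \cite{Brammer}, which requires $(m_ag,0,0)$ to be interior to the attainable set of $(T,L,M)$. With rotor 2 failed,
\[
T+\frac{M-\sqrt3L}{2d}=\tfrac32(f_1+f_3)+\tfrac12(f_4+f_6)\le4K,
\]
so (\ref{quarter}) is necessary. It is sufficient because $(f_1,f_3,f_4,f_6)\mapsto(T,L,M)$ is onto and maps equal lifts $m_ag/4$ to $(m_ag,0,0)$.

\textbf{Remark 4.} The hypothesis $J_x=J_y$ cannot be dropped from Theorem 2(ii). Let $J_x<J_y$ and let rotor 1 fail, so that $T_1=4K$. Take $f_3=f_5=f_6=K$ and $f_2=K-\varepsilon$, and solve (\ref{steady}) for $f_4=\varepsilon+O(\varepsilon^2)$. Then $LM=-\frac{3\sqrt3}{4}d^2\varepsilon^2+O(\varepsilon^3)$ and $T=4K+N/k_\mu$. For fixed $h$ and $\varepsilon\to0^+$, this gives
\[
T=4K+c_1\varepsilon^2h^{-2}+O(\varepsilon^3),\qquad \omega_z/|\omega|=1-c_2\varepsilon^2h^{-4}+O(\varepsilon^3),
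\]
with $c_1,c_2>0$ independent of $h$. So $T\omega_z/|\omega|>4K$ for large $h$ and small $\varepsilon$. By Proposition 1, controllability persists for weights slightly above $4K$.

\section{Conclusions}

Three conclusions hold for the drag-free model under Assumption 1. i) Small-time local controllability is decided by $T_0>m_ag$, (c1) and (c2) whenever $T_0\neq m_ag$. ii) For $J_x=J_y$, global controllability is decided by $T_1>m_ag$ alone. iii) After one failure, the standard hexacopter keeps both properties, in all twelve states, if $K>m_ag/4$. The exact global bound for $J_x<J_y$ remains open, as does the local problem when $T_0=m_ag$ and $G$ is not a vertex. The results concern open-loop steering, and the global constructions may use fast rotations. Drag, rotor dynamics and feedback design are left for future work.

\section{Appendix}

\subsection{Proof of the Negative Statements in Theorem 1}

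If (c1) fails, the invariant half-space given by (\ref{sigma}) excludes STLC. The other cases use the following lemma. A cone is called pointed if it contains no line.

\textbf{Lemma 3.} Let $y$ be a linear function of $(v,\Pi)$ onto a nonzero Euclidean space, and let $\Gamma$ be a pointed closed convex cone in that space. Suppose that there is a constant $c$ such that every trajectory from hover satisfies, on $[0,1]$,
\[
\dot y=p+r,\qquad p(t)\in\Gamma,\qquad |r(t)|\le c\Big(|y(t)|+\int_0^t|p|\Big).
\]
Then (\ref{model}) is not STLC.

\emph{Proof:} Choose $\ell\ne0$ with $\ell\cdot p\ge|p|$ on $\Gamma$. Gronwall's inequality gives $|y(t)|\le c'\int_0^t|p|$. Hence $\ell\cdot y(t)\ge(1-c''t)\int_0^t|p|$, where $c'$ and $c''$ do not depend on the control. So $\ell\cdot y(t)\ge0$ for small $t$. $\square$

(i) \emph{Case $T_0<m_ag$, or $G$ a vertex of $\Omega$.} In the first situation $G\notin\Omega$. In both, the cone $\Gamma$ generated by the polytope $\Omega-G$ is closed and pointed. Take $y=(-m_a\,e_3\cdot v,\Pi)$ and $p=(T-m_ag,\tau)$. Then $r=(T(R_{33}-1),Q(\Pi))$. Since $\Pi\cdot Q(\Pi)=0$, we have $|\Pi(t)|\le\int_0^t|\tau|$, which is uniformly bounded on $[0,1]$. Thus $|R_{33}-1|$ and $|Q(\Pi)|$ are $O(\int_0^t|p|)$, and Lemma 3 applies.

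(ii) \emph{Case $T_0>m_ag$ and (c2) fails.} By Lemma 1, $\mathcal L$ is a line $\R b$ and $-Q(b)\notin\mathcal C$. Write $\Pi=sb+y$ with $y\perp b$, and let $\tau^\perp$ be the projection of $\tau$ onto $b^\perp$. Since $Q(b)\perp b$ and $\Pi$ is bounded,
\[
\dot y=\tau^\perp+s^2Q(b)+O(|y|).
\]
The vector $\tau^\perp$ lies in the pointed polyhedral cone $\mathcal C\cap b^\perp$, which does not contain $-Q(b)$. Therefore $\Gamma=(\mathcal C\cap b^\perp)+\R_{\ge0}Q(b)$ is closed and pointed, and Lemma 3 applies. $\square$

\subsection{Proof of Sufficiency in Theorem 1}

Steps 1 and 2 adapt the method of control variations and power series expansion \cite{Kawski}, \cite[Ch.~8]{Coron} to a cone of inputs. The use of continuous families of variations with Brouwer's theorem follows \cite{Bournissou}.

Near hover, write $R=\exp[\Theta]_\times$, $x=(\xi,v,\Theta,\Pi)\in\R^{12}$ and $u=(u_T,\tau)=(T-m_ag,\tau)$. By Lemma 1 and measurable selection, every small $u\in L^\infty$ with values in $\R\times\mathcal C$ comes from an admissible control. We have
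\begin{align*}
\dot v&=ge_3-(g+u_T/m_a)\big(e_3+\Theta\times e_3+\tfrac12\Theta\times(\Theta\times e_3)+O(|\Theta|^3)\big),\\
\dot\Theta&=J^{-1}\Pi+\tfrac12\Theta\times J^{-1}\Pi+O(|x|^3).
\end{align*}
The linear part of the system is given by
\[
Ax=(v,-g\Theta\times e_3,J^{-1}\Pi,0),\qquad Bu=(0,-u_Te_3/m_a,0,\tau).
\]
The smallest $A$-invariant subspace containing the range of $B$ is $\R^{12}$.

\emph{Step 1: A cone of variations.} Let $x(t;x_0,u)$ denote the solution. Let $\mathcal E_t$ be the set of $p\in\R^{12}$ for which there is a continuous map $\rho\mapsto u_\rho$, from some $[0,\rho_0]$ to $L^\infty([0,t];\R\times\mathcal C)$, with $u_0=0$ and
\[
x(t;0,u_\rho)=\rho p+o(\rho).
\]
Each $\mathcal E_t$ is a cone containing $0$. The solution is a $C^1$ function of $(x_0,u)$, so
\[
x(t;x_0,u)=x(t;0,u)+e^{tA}x_0+o(|x_0|)\quad\text{as }(x_0,u)\to0 .
\]
Concatenating controls therefore gives
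\begin{equation}
e^{t'A}\mathcal E_t+\mathcal E_{t'}\subset\mathcal E_{t+t'}. \label{concat}
\end{equation}
In particular $\mathcal E_t$ increases with $t$. Put $\mathcal E=\bigcap_{t>0}\overline{\mathcal E_t}$.

If $p,p'\in\mathcal E$ and $0<t'<t$, then $e^{t'A}p+p'\in\overline{\mathcal E_t}$ by (\ref{concat}). Letting $t'\to0$ shows that $\mathcal E$ is a convex cone. Taking $p'=-p$ and dividing by $t'$ before the limit shows that $\mathcal E\cap(-\mathcal E)$ is $A$-invariant. Constant controls give $t^{-1}\int_0^te^{sA}Bu\,ds\in\mathcal E_t$ for $u\in\R\times\mathcal C$, so $B(\R\times\mathcal C)\subset\mathcal E$. Hence
\[
\mathcal D=\{a\in\R^3:(0,0,0,a)\in\mathcal E\}
\]
is a convex cone containing $\mathcal C$, and $\mathcal D=\R^3$ implies $\mathcal E=\R^{12}$.

If $(\xi,v,\Theta,\Pi)(t)$ is a solution for $(u_T,\tau)(t)$, then $(\delta^2\xi,\delta v,\Theta,\delta^{-1}\Pi)(t/\delta)$ is a solution for $(u_T,\delta^{-2}\tau)(t/\delta)$. So $(p_\xi,p_v,p_\Theta,p_\Pi)\in\mathcal E_1$ implies $(\delta^3p_\xi,\delta^2p_v,\delta p_\Theta,p_\Pi)\in\mathcal E_\delta$. Letting $\delta\to0$ yields
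\begin{equation}
p\in\mathcal E_1\ \Longrightarrow\ p_\Pi\in\mathcal D. \label{scale}
\end{equation}

\emph{Step 2: $\mathcal E=\R^{12}$ implies STLC.} Fix a simplex with $0$ in its interior. For every small $\delta$, approximate its vertices by $p'_0,\dots,p'_{12}\in\mathcal E_\delta$ so that the points $p_j=e^{(12-j)\delta A}p'_j$ still form such a simplex. Each $y\in\R^{12}$ is uniquely $\sum\rho_j(y)p_j$ with $\min_j\rho_j(y)=0$. The functions $\rho_j$ are continuous and $O(|y|)$. Concatenate the thirteen variations with parameters $\rho_j(y)$. For small $y$ the control is admissible, and the endpoint is a continuous function $y+o(|y|)$. By Brouwer's theorem, its image contains a neighbourhood of $0$. The time used is $13\delta$.

It remains to prove that $\mathcal D=\R^3$.

\emph{Step 3: Second-order variations.} Take $b\in\mathcal L$ and $0\ne\varphi\in C_c^\infty(0,1)$. Put $w=J^{-1}b$, $\theta=\varphi''$ and $s=\varphi'''$. Apply
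\begin{equation}
u=\varepsilon(0,\dot sb)+\varepsilon^2u^{(2)},\qquad u^{(2)}(t)\in\R\times\mathcal C. \label{var}
\end{equation}
This control has values in $\R\times\mathcal C$ for both signs of $\varepsilon$. Expand $x=\varepsilon x^{(1)}+\varepsilon^2x^{(2)}+\varepsilon^3x^{(3)}+O(\varepsilon^4)$. Then
\[
x^{(1)}=(-g\varphi\,w\times e_3,\ -g\dot\varphi\,w\times e_3,\ \theta w,\ sb),
\]
which vanishes at $t=1$, and
\begin{equation}
\dot x^{(2)}=Ax^{(2)}+Bu^{(2)}+\Big(0,\ -\tfrac g2\theta^2\,w\times(w\times e_3),\ 0,\ s^2Q(b)\Big). \label{second}
\end{equation}
With $u^{(2)}=0$ we get $\Pi^{(2)}(1)=Q(b)\int_0^1s^2$. Taking $\varepsilon=\rho^{1/2}$ and using (\ref{scale}) gives $Q(\mathcal L)\subset\mathcal D$.

If $\dim\mathcal L=3$, then $\mathcal D=\R^3$ already. If $\dim\mathcal L=2$, then $\mathcal C$ lies in a half-space bounded by $\mathcal L$, so (c1) forces $\mathcal L\ne\mathcal P_\pm$. By Lemma 2, $Q(\mathcal L)$ has points on both sides of $\mathcal L$, and $\mathcal D=\R^3$.

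Now let $\mathcal L=\R b$. By Lemma 1 we may take $b=(b_x,b_y,b_z)$ to be one of the $b_i$. Put $\hat b=Q(b)$. This vector is orthogonal to $b$, and it is nonzero by (\ref{Q}) and Assumption 1. By (c2), $-\hat b\in\mathcal C$. Hence $\mathcal D$ contains the plane $\mathcal P=\mathrm{span}\{b,\hat b\}$. If $\mathcal P$ is $\mathcal P_+$ or $\mathcal P_-$, then (c1) gives $\mathcal D\supset\mathcal P+\mathcal C=\R^3$.

\emph{Step 4: Third-order variations.} Suppose finally that $\mathcal P\ne\mathcal P_\pm$. Let $\nu=b\times\hat b$ and $\hat w=J^{-1}\hat b$. Since $\nu\cdot Q(b)=0$ and $b\perp\hat b$, Lemma 2 gives
\begin{equation}
\nu\cdot Q(\lambda b+\hat\lambda\hat b)=\beta\lambda\hat\lambda,\qquad\beta\ne0. \label{beta}
\end{equation}
Moreover,
\[
\nu\cdot e_3=b_z\big((\alpha^2+\gamma^2)b_x^2+\gamma^2b_y^2\big)\ne0 .
\]
So $b,\hat b,e_3$ are independent. The same then holds for $w,\hat w,e_3$, and hence for $w\times e_3,\hat w\times e_3,e_3$. Write
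\[
\tfrac12w\times(w\times e_3)=c_1\,w\times e_3+c_2\,\hat w\times e_3+c_3e_3 .
\]
For a bounded function $\mu\ge0$, choose in (\ref{var})
\[
u^{(2)}=\big(-m_agc_3\theta^2,\ -c_1(\theta^2)''b-\mu\hat b\big)\in\R\times\mathcal C .
\]
Define $Z$ and $\zeta$ by $\ddot Z=s^2-\mu$ and $\ddot\zeta=Z+c_2\theta^2$, with zero initial data. Substitution shows that the solution of (\ref{second}) is
\[
\xi^{(2)}=-g\zeta\,\hat w\times e_3,\quad v^{(2)}=\dot\xi^{(2)},\quad \Theta^{(2)}=-c_1\theta^2w+Z\hat w,\quad \Pi^{(2)}=-c_1(\theta^2)'b+\dot Z\hat b .
\]
Thus $x^{(2)}(1)=0$ if $\zeta$ and its first three derivatives vanish at $1$. This is equivalent to
\begin{equation}
\int_0^1t^j\big(s^2+c_2(\theta^2)''-\mu\big)\,dt=0,\qquad j=0,1,2,3. \label{moments}
\end{equation}
By (\ref{beta}), the third-order term satisfies
\[
\nu\cdot\Pi^{(3)}(1)=\beta\int_0^1s\dot Z\,dt .
\]

We now satisfy (\ref{moments}) and make the last integral nonzero. Let $\chi\in C_c^\infty(0,1)$ equal $1$ on $[\frac13,\frac23]$, and take $\varphi=\lambda^{-3}\chi\sin\lambda t$. As $\lambda\to\infty$, we have $\theta\to0$ uniformly and $s=-\chi\cos\lambda t+O(\lambda^{-1})$. So the four moments of $s^2+c_2(\theta^2)''$ tend to those of $\chi^2/2$. Consequently (\ref{moments}) holds with
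\[
\mu=\chi^2/2+q_\lambda\mathbf 1_{[1/3,2/3]},
\]
where $q_\lambda$ is a polynomial of degree at most three that tends to zero. Fix $\lambda$ so large that $\mu\ge\frac14$ on $[\frac13,\frac23]$.

For $\psi\in C_c^\infty(\frac13,\frac23)$ and small $\delta$, adding $\delta\psi''''$ to $\mu$ preserves both (\ref{moments}) and $\mu\ge0$. It changes $\int s\dot Z$ by $\delta\int s'''\psi$. This change is nonzero for a suitable $\psi$, because $s=-\cos\lambda t$ on $[\frac13,\frac23]$. We may therefore assume that $\int s\dot Z\ne0$.

Then $x(1)=\varepsilon^3x^{(3)}(1)+O(\varepsilon^4)$ with $\Pi^{(3)}(1)\notin\mathcal P$. Taking $\varepsilon=\pm\rho^{1/3}$ and using (\ref{scale}) gives $\pm\Pi^{(3)}(1)\in\mathcal D$. Hence $\mathcal D=\R^3$. $\square$

\subsection{Proof of Proposition 1}

We use Krener's theorem \cite[Ch.~8]{AS}: if a family of smooth vector fields generates a Lie algebra of full rank at every point, then the set reachable from any point by piecewise constant controls lies in the closure of its interior. The same holds in reversed time. The bracket in Step 1 is the symmetric product of \cite{LM}. The use of recurrence in Step 2 is as in \cite{Crouch}, and Step 3 is the compact group argument of \cite{JS}.

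\emph{Step 1: The Lie algebra has full rank.} Let $X$ be the vector field (\ref{model}) with $f=0$, and put $Y(a,\tau)=(0,Ra,0,\tau)$. Let $W\subset\R^6$ be the space of pairs $(a,\tau)$ for which $Y(a,\tau)$ belongs to the Lie algebra of the system. It contains every $(-e_3/m_a,b_i)$. With $w=J^{-1}\tau$ and $w'=J^{-1}\tau'$, direct computation gives
\begin{align}
[X,Y(a,\tau)]&=\big(-Ra,\ R(J^{-1}\Pi\times a),\ -R[w]_\times,\ -DQ(\Pi)\tau\big),\label{br1}\\
[Y(a',\tau'),[X,Y(a,\tau)]]&=Y(w\times a'+w'\times a,\ w\times\tau'+w'\times\tau).\label{br2}
\end{align}
By (\ref{br2}), the projection of $W$ onto the $\tau$ component is closed under $Q$. It contains the independent vectors $b_i$ and $Q(b_i)$. If it were a plane, it would be $\mathcal P_+$ or $\mathcal P_-$ by Lemma 2, contrary to (c1). So it is $\R^3$.

By (\ref{br2}) again, $W_0=\{a:(a,0)\in W\}$ is invariant under cross products with all vectors. It is therefore $\{0\}$ or $\R^3$. Suppose that $W_0=\{0\}$. Then $W=\{(\Lambda\tau,\tau):\tau\in\R^3\}$ for a matrix $\Lambda$. Taking both pairs in (\ref{br2}) equal to $(\Lambda e_j,e_j)$ gives $e_j\times\Lambda e_j=0$, so $\Lambda$ is diagonal. Then $\Lambda_{33}k_i=-1/m_a$ for all $i$, which is impossible because the $k_i$ take both signs.

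Hence $W=\R^6$, and (\ref{br1}) supplies the $\xi$ and $R$ directions. Krener's theorem thus applies to (\ref{model}). By projection it also applies to the subsystems with states $\Pi$, $(R,\Pi)$ and $(v,R,\Pi)$.

\emph{Step 2: The $\Pi$ subsystem is controllable.} Let $\mathcal Z$ be the closure of the set reachable from a given point by piecewise constant controls. Backward reachable sets have interior points, so it suffices to prove that $\mathcal Z=\R^3$.

The set $\mathcal Z$ is forward invariant under every constant control, and it is the closure of its interior. For the free flow $\dot\Pi=Q(\Pi)$, every point off $\mathcal P_+\cup\mathcal P_-$ is periodic or fixed. Such points are dense in $\mathcal Z$, so $\mathcal Z$ is also invariant under the backward free flow. The Lie--Trotter product formula for the fields $Q+K_ib_i$ and $-Q$ now gives
\begin{equation}
\mathcal Z+\mathcal C\subset\mathcal Z. \label{transl}
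\end{equation}

Let $\alpha=0$. The free flow rotates $\Pi$ about $e_3$ at the rate $\gamma^2\Pi_z$. By density of the points with $\Pi_z\ne0$, the set $\mathcal Z$ is invariant under all rotations about $e_3$. It is therefore invariant under translation by the convex cone generated by all rotated copies of the $b_i$. Adding $b_i$ to its half-turn image gives $2k_ie_3$, so this cone contains $\pm e_3$. It then contains every horizontal direction, because $(x_i,y_i)\neq(0,0)$. Thus $\mathcal Z=\R^3$.

Let $\alpha>0$. For $\rho>0$, let $\Sigma_\rho$ be the intersection of $\mathcal P_+\cup\mathcal P_-$ with the sphere $|\Pi|=\rho$. In the classical phase portrait, $\Sigma_\rho$ consists of the equilibria $\pm\rho e_2$ and four open half-circles, each an orbit joining them. In each of the four remaining regions of the sphere, the orbits are the level sets of $\sigma_+\sigma_-$. We prove three claims.

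(a) \emph{$\mathcal Z$ meets some $\Sigma_\rho$.} Take an open subset of $\mathcal Z$ on which $\sigma_+$ has a fixed nonzero sign. Project it onto $\mathcal P_+$ along a $b_i$ for which $\sigma_+(b_i)$ has the opposite sign. The image is open in $\mathcal P_+$, and it lies in $\mathcal Z$ by (\ref{transl}).

(b) \emph{If $\mathcal Z$ meets $\Sigma_\rho$, it contains $\Sigma_\rho$.} Being closed and invariant, $\mathcal Z$ contains an equilibrium $p\in\{\pm\rho e_2\}$. Choose $b_i$ with $\sigma_+(b_i)>0$. The points $p+\varepsilon b_i\in\mathcal Z$ have $\sigma_+>0$. As $\varepsilon\to0^+$, their norms tend to $\rho$ and their values of $\sigma_+\sigma_-$ tend to $0$. Their orbits therefore accumulate on the whole half-circle $\{|\Pi|=\rho,\ \sigma_-=0,\ \sigma_+>0\}$. The other three signs provided by (c1) give the other three half-circles.

(c) \emph{$\mathcal Z$ contains every $\Sigma_\rho$.} Let $b=(b_x,b_y,b_z)$ be any $b_i$. Define $\lambda_\pm$ by $b_x=(\lambda_+-\lambda_-)\gamma$ and $b_z=-(\lambda_++\lambda_-)\alpha$. For $h\in\R$, put
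\[
p_+=(\lambda_+\gamma,\ h+b_y,\ -\lambda_+\alpha)\in\mathcal P_+,\qquad p_-=(\lambda_-\gamma,\ h,\ \lambda_-\alpha)\in\mathcal P_- .
\]
Then $p_-+b=p_+$ and $-p_++b=-p_-$. Let $r(h)=|p_+|/|p_-|$ for large $h$. Scale the two identities and use (\ref{transl}) and (b). This shows that if $\mathcal Z$ contains $\Sigma_\rho$, it contains $\Sigma_{\rho r(h)}$ and $\Sigma_{\rho/r(h)}$. By Assumption 1,
\[
|p_+|^2-|p_-|^2=2hb_y+b_y^2-\frac{\alpha^2+\gamma^2}{\alpha\gamma}b_xb_z
\]
is nonzero for all large $h$. Also $r$ is continuous and $r(h)\to1$. So the values $r(h)^{\pm1}$ cover a punctured neighbourhood of $1$. Iterating from the radius given by (a) proves the claim.

By (c), (\ref{transl}) and (c1), we have $\mathcal Z\supset\mathcal P_++\mathcal C=\R^3$.

\emph{Step 3: The $(R,\Pi)$ subsystem is controllable.} These equations are invariant under left multiplication of $R$ by a constant rotation. So the set $\mathcal S$ of all $R$ such that $(R,0)$ is reachable from $(I,0)$ is a semigroup. By Step 1, the reachable set contains $U\times\{\Pi_1\}$ for some $\Pi_1$ and some nonempty open $U$. Steering $\Pi_1$ to $0$ shows that $\mathcal S$ contains a right translate $U'$ of $U$.

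Take $R_1\in U'$. By compactness, $R_1^{-k}\in U'$ for some $k\ge1$. Hence $R_1^kU'\subset\mathcal S$ is a neighbourhood of $I$. Since $SO(3)$ is connected, $\mathcal S=SO(3)$. Together with Step 2, this proves the claim.

\emph{Step 4: Adding three integrators.} Suppose that a controllable system with state $y$ is extended by $\dot z=\phi(y,f)$, $z\in\R^3$, and that the reachable sets of the extension have interior points. Suppose also that, for each unit vector $\nu$, some closed trajectory of $y$ has increment $\Delta z$ with $\nu\cdot\Delta z>0$. We show that the extension is controllable.

Let $\mathcal S$ be the additive semigroup of increments $\Delta z$ along closed trajectories based at a fixed $y_0$. It suffices to prove that $\mathcal S=\R^3$. As in Step 3, $\mathcal S$ contains a ball, say with centre $z_0$ and radius $\delta$. For each $\nu$, we can travel from $y_0$ to the given closed trajectory, repeat it many times and return. This gives $z\in\mathcal S$ with $\nu\cdot z>0$. So the convex cone generated by $\mathcal S$ is $\R^3$, and $-z_0=\sum_{j=1}^l\lambda_jz_j$ with $\lambda_j\ge0$ and $z_j\in\mathcal S$. For every integer $k\ge1$, $\mathcal S$ contains the ball of radius $k\delta$ about $kz_0+\sum_j\lfloor k\lambda_j\rfloor z_j$. These centres are bounded, so $\mathcal S=\R^3$.

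\emph{Step 5: Velocity and position.} Apply Step 4 with $y=(R,\Pi)$ and $z=v$. Given $\nu$, multiply the closed trajectory in (\ref{loop}) on the left by a rotation that makes $-\int TRe_3\,dt$ point along $\nu$. Then
\[
\nu\cdot\Delta v\ge\frac1{m_a}\Big|\int_0^{t_1}TRe_3\,dt\Big|-gt_1>0 .
\]
Hence the $(v,R,\Pi)$ subsystem is controllable. In particular, it has a closed trajectory of some duration $t_2>0$. Adding a constant $\lambda\nu$ to $v$ gives another closed trajectory and increases $\nu\cdot\Delta\xi$ by $\lambda t_2$. This makes $\nu\cdot\Delta\xi$ positive for large $\lambda$. Step 4 with $y=(v,R,\Pi)$ and $z=\xi$ now shows that (\ref{model}) is controllable. $\square$

\begin{thebibliography}{99}
\bibitem{DQC} G.-X. Du, Q. Quan and K.-Y. Cai, ``Controllability analysis and degraded control for a class of hexacopters subject to rotor failures,'' \emph{J. Intell. Robot. Syst.}, vol. 78, 2015; arXiv:1307.0276.
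\bibitem{Brammer} R. F. Brammer, ``Controllability in linear autonomous systems with positive controllers,'' \emph{SIAM J. Control}, vol. 10, pp. 339--353, 1972.
\bibitem{ACAI} G.-X. Du, Q. Quan, B. Yang and K.-Y. Cai, ``Controllability analysis for multirotor helicopter rotor degradation and failure,'' \emph{J. Guid. Control Dyn.}, vol. 38, 2015; arXiv:1403.5986.
\bibitem{Michieletto} G. Michieletto, M. Ryll and A. Franchi, ``Fundamental actuation properties of multirotors: Force--moment decoupling and fail--safe robustness,'' \emph{IEEE Trans. Robot.}, vol. 34, pp. 702--715, 2018.
\bibitem{Giribet} J. I. Giribet, R. S. S\'anchez-Pe\~na and A. S. Ghersin, ``Analysis and design of a tilted rotor hexacopter for fault tolerance,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 52, 2016.
\bibitem{Baskaya} E. Baskaya, M. Hamandi, M. Bronz and A. Franchi, ``A novel robust hexarotor capable of static hovering in presence of propeller failure,'' \emph{IEEE Robot. Autom. Lett.}, vol. 6, pp. 4001--4008, 2021.
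\bibitem{Bronz} M. Bronz, M. Hamandi, E. Baskaya, C. Gabellieri and A. Franchi, ``A morphing-designed hexarotor prototype combining practical resilience and efficiency,'' arXiv:2607.16002, 2026.
\bibitem{Crouch} P. E. Crouch, ``Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models,'' \emph{IEEE Trans. Automat. Control}, vol. 29, pp. 321--331, 1984.
\bibitem{Kerai} E.-Y. Kera\"{\i}, ``Analysis of small time local controllability of the rigid body model,'' in \emph{Proc. IFAC Conf. System Structure and Control}, Nantes, 1995.
\bibitem{Saied} M. Saied, H. Shraim, B. Lussier, I. Fantoni and C. Francis, ``Local controllability and attitude stabilization of multirotor UAVs: Validation on a coaxial octorotor,'' \emph{Robot. Auton. Syst.}, vol. 91, 2017.
\bibitem{Mueller} M. W. Mueller and R. D'Andrea, ``Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles,'' \emph{Int. J. Robot. Res.}, vol. 35, pp. 873--889, 2016.
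\bibitem{Aoki} Y. Aoki, Y. Asano, A. Honda, N. Motooka and T. Ohtsuka, ``Nonlinear model predictive control of position and attitude in a hexacopter with two failed rotors,'' \emph{Trans. Inst. Syst. Control Inf. Eng.}, vol. 32, pp. 168--176, 2019.
\bibitem{Kawski} M. Kawski, ``High-order small-time local controllability,'' in \emph{Nonlinear Controllability and Optimal Control}, H. J. Sussmann, Ed. Dekker, 1990.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem{Bournissou} M. Bournissou, ``Small-time local controllability of the bilinear Schr\"odinger equation, despite a quadratic obstruction, thanks to a cubic term,'' arXiv:2203.03955, 2022.
\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{LM} A. D. Lewis and R. M. Murray, ``Configuration controllability of simple mechanical control systems,'' \emph{SIAM J. Control Optim.}, vol. 35, pp. 766--790, 1997.
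\bibitem{JS} V. Jurdjevic and H. J. Sussmann, ``Control systems on Lie groups,'' \emph{J. Differential Equations}, vol. 12, pp. 313--329, 1972.
\end{thebibliography}

\end{document}
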